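# Choosing a lifted trace norm is undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifted trace norm is the trace norm of a linear function of the unknown. We ask how to choose this function so that every signal in a given finite set is recovered exactly from as few Gaussian measurements as possible. We prove that the optimal number, measured by the statistical dimension, cannot be computed even with an exponential margin. For an absolute constant $c>0$, no algorithm distinguishes the sets for which some lifted trace norm needs at most $n$ measurements from those for which all need at least $\exp(n^c)$. This holds for sets of at most $d$ rational rank-one matrices with $d$ entries, and $n\le(\log d)^9$. For any computable bound on the size of the lifting, there are also such sets on which the bound raises the number of measurements from $n$ to $\exp(n^c)$. The proof converts the games of the constant-question version of MIP\* = RE into recovery problems.

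## 1. Introduction

Many convex penalties for structured estimation have the form $X\mapsto\|\Lambda(X)\|_*$, where the *lifting* $\Lambda$ is a linear map into a space of matrices. Examples are analysis $\ell_1$ penalties, group norms, the trace norm, and sums of these. The choice of $\Lambda$ matters. Adding an $\ell_1$ norm to a trace norm does not improve the order of the number of measurements for sparse low-rank matrices (Oymak et al., 2015). On the other hand, a square unfolding gives polynomial savings for tensors (Mu et al., 2014), and a Hankel lifting recovers short sums of exponentials from polylogarithmically many measurements (Cai et al., 2016).

Richard, Bach & Vert (2013) studied these *lifted trace norms* as a family, in search of a general method for turning several priors into one penalty. They built a lifting for sparse low-rank matrices and suggested how to treat other structures. Their lifting is much larger than the unknown, which makes it costly to use. Two questions follow. Is there a method that finds a nearly optimal lifting for any given structure? How large must that lifting be?

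The design of regularizers has since been studied for specific models (Richard et al., 2014) and over all convex functions (Traonmilin et al., 2021). The size of liftings appears in metric geometry. Naor et al. (2018) ask whether subspaces of the trace class embed in matrices of polynomial size, and Regev & Vidick (2019) use ideas from nonlocal games to show that nearly isometric embeddings can require exponential size. Lower bounds on embeddings do not answer our questions, because a penalty can recover the same signals as another without approximating it. The noncomputability results of Bastounis et al. (2021) concern a different task, namely solving a fixed regularized problem from inexact data.

In this paper we show that, for exact recovery of finite signal sets from Gaussian measurements, no such method exists and no computable size suffices. Both statements allow the number of measurements to grow from $n$ to $\exp(n^c)$ (Section 2). We start from MIP\* = RE (Ji et al., 2020), in the form due to Natarajan & Zhang (2023). Section 3 turns a game into sets of rank-one signals. Section 4 shows that a perfect quantum strategy gives a good lifting, and that any good lifting gives a good strategy of comparable dimension. Proofs of the four propositions are in the Appendix.

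Matrices are real. We write $\|\cdot\|_*$, $\|\cdot\|_F$, $\|\cdot\|_4$ and $\|\cdot\|_{op}$ for the Schatten norms of order $1,2,4,\infty$, and $\|\cdot\|_2$ for the Euclidean norm. For symmetric $A$ we set $|A|=(A^2)^{1/2}$. Negative powers of a positive semidefinite (PSD) matrix are taken on its range. The vector $G$ is standard Gaussian, $\mathbf e_j$ is a canonical basis vector, and $C$ is an absolute constant that may change between lines.

## 2. Which lifting for which signals?

### 2.1. The number of measurements

Let $\mathcal L_m$ be the set of finite sums $N(X)=\sum_l\|\Lambda_l(X)\|_*$ with $\Lambda_l:\mathbb R^d\to\mathbb R^{m\times m}$ linear. The number of terms and the real coefficients are unrestricted. The union $\mathcal L_\infty$ of these sets is the set of all lifted trace norms.

Given measurements $\omega:\mathbb R^d\to\mathbb R^n$ with i.i.d. standard Gaussian coefficients, $N$ *recovers* $X$ if $X$ is the unique solution of
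$$\min_Z N(Z)\quad\text{s.t.}\quad\omega(Z)=\omega(X).$$
Let $\mathcal D(N,X)$ be the closed cone generated by the $H$ with $N(X+H)\le N(X)$. Its statistical dimension is
$$\delta(N,X)=\mathbb E\Big(\sup_{H\in\mathcal D(N,X),\ \|H\|_2\le1}\langle G,H\rangle\Big)^2 .$$
This number $\delta$ locates the recovery threshold. Recovery fails with probability at most $4e^{-n/C}$ if $n\ge2\delta$, and succeeds with probability at most $4e^{-\delta/C}$ if $n\le\delta/2$ (Amelunxen et al., 2014, Theorem 7.1). For a finite set $\mathcal S\subset\mathbb R^d$ we therefore define
$$\delta_m(\mathcal S)=\inf_{N\in\mathcal L_m}\ \max_{X\in\mathcal S}\ \delta(N,X),\qquad 1\le m\le\infty .$$

### 2.2. Main results

The following statements hold for one absolute constant $c>0$. An *instance* is a pair $(\mathcal S,n)$. Here $\mathcal S$ is a list of at most $d$ rank-one matrices of size $\sqrt d\times\sqrt d$ with rational entries, and $n$ is an integer with $n\le(\log d)^9$ and $n<\exp(n^c)$.

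**Theorem 1 (Undecidability)** *No algorithm, given an instance promised to satisfy either $\delta_\infty(\mathcal S)\le n$ or $\delta_\infty(\mathcal S)\ge\exp(n^c)$, decides which holds.*

**Theorem 2 (Size)** *For every computable $F:\mathbb N\to\mathbb N$ there are instances, with $n$ arbitrarily large, such that*
$$\delta_\infty(\mathcal S)\le n\qquad\text{and}\qquad\delta_{F(L)}(\mathcal S)\ge\exp(n^c),$$
*where $L\ge d$ is the number of bits in the list $\mathcal S$.*

Thus one lifting recovers these signals from polylogarithmically many measurements, and no sum of trace norms of size $F(L)$ does, however many terms it has.

**Corollary 1 (Design)** *Consider any algorithm that returns a lifting for every finite set of rational signals, with no limit on its running time. There are instances, with $n$ arbitrarily large and $\delta_\infty(\mathcal S)\le n$, on which the returned penalty has $\delta(N,X)\ge\exp(n^c)$ for some $X\in\mathcal S$.*

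The corollary is Theorem 2 with $F(L)$ the largest size returned on inputs of at most $L$ bits.

## 3. From games to signals

### 3.1. Projection games

A *projection game* has disjoint finite question sets $\mathcal X,\mathcal Y$, a rational distribution $\pi$ on $\mathcal X\times\mathcal Y$, and a finite answer set for each question. When $\pi(x,y)>0$, a map $f_{xy}$ sends the answers of $x$ to those of $y$. Let $J$ be the set of pairs $(x,a)$ with $a$ an answer of $x\in\mathcal X$, and $K$ the corresponding set of pairs $(y,b)$. Throughout, $q$ is an integer such that all marginals $\pi(x),\pi(y)$ are at least $1/q$.

The value in dimension $m$ is
$$\operatorname{val}_m=\sup\ \sum_{x,y}\pi(x,y)\sum_a\operatorname{tr}\big(\rho_{x,a}B_{y,f_{xy}(a)}\big).$$
The supremum is over PSD $m\times m$ matrices such that $\sum_bB_{y,b}\preceq I$, and $\sum_a\rho_{x,a}$ has trace one and does not depend on $x$. It is $0$ if some $x$ has no answer.

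**Definition 1** *A family $(T_j)_{j\in J}$ in a vector space is* consistent *if*
$$T_\emptyset=\sum_aT_{x,a}\qquad\text{and}\qquad T_{y,b}=\sum_{a:\,f_{xy}(a)=b}T_{x,a}$$
*do not depend on $x$, where the second formula is required for $\pi(x,y)>0$. A* perfect solution *is a consistent family $(P_j)$ of orthogonal projections of some finite size with $P_\emptyset=I$.*

The next statement follows from Natarajan & Zhang (2023) and Dinur et al. (2015) by a standard argument.

**Proposition 1** *There are an integer $C_1$ and an algorithm that turns a Turing machine $\mathcal M$ and an integer $\ell\ge2$ into a projection game with $q=\ell^{C_1}$ and $|J|+|K|\le\ell^{a(\mathcal M)}$, where $a$ is computable. If $\mathcal M$ halts, the game has a perfect solution. Otherwise $\operatorname{val}_m\le1/\ell$ for every $m$.*

### 3.2. Dictionaries

Let $W\subset\mathbb R^J$ be the rational subspace of consistent families of numbers. Put $k=|K|+|J|$ and $\eta=1/(6q)$, and label the first $|K|$ indices in $\{1,\dots,k\}$ by the elements of $K$. For $(\mu,\nu)=(\mu,\nu^1,\dots,\nu^k)\in W^{1+k}$ define
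$$\operatorname{score}(\nu)=\sum_{(y,b)\in K}\sqrt{\pi(y)}\ \nu^{(y,b)}_{y,b}.$$

**Definition 2** *A* dictionary *is a rational tuple $(\mu,\nu)$ that spans $W$, has $\mu_\emptyset=1$, all $\mu_j>0$ and score at least $1/2$, and whose vectors $z_j=(\nu^i_j/\mu_j)_{i\le k}$ satisfy $\|z_j\|_2\le1$.*

**Definition 3** *A* model *is a consistent family of PSD matrices $T_j$ with $\operatorname{tr}T_\emptyset=1$, together with symmetric matrices $(O_i)_{i\le k}$ and $(F_j)_{j\in J}$ such that $\sum_iO_i^2\preceq I$ and $\sum_jF_j^2\preceq I$. Its* data *are*
$$\mu_j=\operatorname{tr}T_j,\qquad\nu^i_j=\operatorname{tr}(O_iT_j).$$
*A dictionary is* realizable *if it is the data of a model with $\operatorname{tr}(F_jT_j)\ge\eta\mu_j$ for all $j$.*

We need to write down the signals without knowing a perfect solution. A finite list of candidates is enough.

**Proposition 2** *There is an algorithm that, given a projection game, deletes some elements of $J$ and returns a finite list of dictionaries for the remaining game. If the given game has a perfect solution, one of them is realizable.*

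### 3.3. Rank-one signals

Let $t$ be an even perfect square and $p=1+k+|J|$. A dictionary defines the rational vectors
$$X_{j,\varepsilon}=\big(1,\ t^{-1/2}z_j,\ t^{-1/2}\varepsilon\eta\,\mathbf e_j\big)\in\mathbb R^p,\qquad j\in J,\ \varepsilon=\pm1,$$
and the signal set
$$\mathcal S_t=\{X_{j_1,\varepsilon_1}\otimes\cdots\otimes X_{j_t,\varepsilon_t}\}\subset\mathbb R^d,\qquad d=p^t .$$
There are $(2|J|)^t\le d$ signals. Splitting the factors into two halves displays each as a rank-one square matrix.

The vectors $z_j$ carry the linear relations of the game, which every lifting must preserve. The last block lets a lifting have a sharp singularity at each signal. The constant first coordinate plays a role similar to that of the anchor question of Bavarian et al. (2017).

## 4. Compressed sensing bounds

### 4.1. A realizable dictionary gives a good lifting

**Proposition 3** *If the dictionary is realizable, then $\delta_\infty(\mathcal S_t)\le Cq^2t^3(\log d)^2$.*

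This bound does not depend on the size of the model.

### 4.2. A good lifting gives a good strategy

**Proposition 4** *Suppose that $\operatorname{val}_{2m}\le s\le1$ and $t\ge(6q)^4/s^5$. Then every dictionary satisfies*
$$\delta_m(\mathcal S_t)\ge\tfrac1{60}\,2^{1/(8s)}-\tfrac14 .$$

The lifting here need not be a tensor product. We handle this with a weighted matrix inequality (Lemma 2) that applies to one factor at a time and does not increase the matrix size.

### 4.3. Proof of the theorems

Fix a large constant $\ell_0$. Given $\mathcal M$, choose $\ell\ge\ell_0$ with $\log(3\ell^{a(\mathcal M)})\le\ell$. Compute the game of Proposition 1 and the list of Proposition 2. Deleting answers does not increase $\operatorname{val}_m$. Set
$$s=1/\ell,\qquad t=(6q)^4\ell^6,\qquad n=t^9,\qquad c=\frac1{18(4C_1+7)} .$$
For each listed dictionary $3\le p\le e^\ell$, so $t\le\log d\le t^2$. Also $q^2\le t$. If $\ell_0$ is large, then $n^c\le\sqrt\ell$, each $(\mathcal S_t,n)$ is an instance, and the following hold.

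**(a)** If $\mathcal M$ halts, some listed set has $\delta_\infty(\mathcal S_t)\le Ct^8\le n$, by Proposition 3.

**(b)** If $\operatorname{val}_{2m}\le s$, every listed set has $\delta_m(\mathcal S_t)\ge e^{\sqrt\ell}\ge\exp(n^c)$, by Proposition 4. If $\mathcal M$ does not halt, this applies to every $m$.

Suppose that the algorithm excluded by Theorem 1 exists, and run it on all listed instances. By (a) and (b), all runs stop with the answer "$\ge\exp(n^c)$" exactly when $\mathcal M$ does not halt. Simulating $\mathcal M$ in parallel then decides the halting problem. This proves Theorem 1.

For Theorem 2, let $m$ be the largest value of $F(L)$ over the list, or $1$ if the list is empty. The statement $\operatorname{val}_{2m}\le s$ is a sentence about finitely many real variables, so it is decidable by Tarski's theorem. It is true for every machine that does not halt. It must therefore also be true for some machine that halts, or we could decide halting. For that machine (a) and (b) give the required instance. Increasing $\ell_0$ makes $n$ arbitrarily large. □

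## 5. Discussion and perspectives

Within lifted trace norms, no design method is nearly optimal for all finite signal sets, and restricting the size of the lifting can have an exponential statistical cost.

**Scope.** Our signal sets come from a reduction, and the constant $c$ is small. The results do not prevent finding good liftings for particular structures. Nor do they say that these signals are hard to recover by other means: atomic norms (Chandrasekaran et al., 2012), for instance, need not be lifted trace norms. The lower bounds concern exact recovery of the worst signal in the set.

**A larger gap.** In terms of $d$, our instances separate $(\log d)^9$ from $\exp((\log d)^{c'})$ for some $c'>0$. We do not know whether the latter can be replaced by a fixed power of $d$.

## Appendix

### Proof of Proposition 1

We use two published results.

*Constant-question MIP\* = RE* (Natarajan & Zhang, 2023; see also Mastel & Slofstra, 2024, Theorem 3.2 and its proof). There are a constant $q_0$ and an algorithm that turns $\mathcal M$ into a two-player game with at most $q_0$ questions and finite answer sets. The game tests certain pairs of questions, and accepts only equal answers to equal questions.

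- If $\mathcal M$ halts, there are finite-dimensional projective measurements $(Q_{y,b})_b$ that commute on each tested pair $(y,y')$, with $Q_{y,b}Q_{y',b'}=0$ whenever $(b,b')$ is rejected.
- Otherwise every entangled strategy is rejected on some tested pair with probability at least $1/q_0$.

*Parallel repetition* (Dinur et al., 2015). If a projection game has entangled value at most $1-\theta$, its $r$-fold repetition has entangled value at most $Ce^{-c(\theta)r}$, where $c(\theta)>0$ depends only on $\theta$.

Form the usual oracularized game. Its question $x$ is a uniformly chosen tested pair, whose answers are the accepted pairs. Its question $y$ is a random entry of $x$, and $f_{xy}$ reads the corresponding answer. Each possible $(x,y)$ has probability at least $1/(2q_0^2)$. If $\mathcal M$ halts, the products $Q_{y,b}Q_{y',b'}$, viewed as real matrices, form a perfect solution.

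Suppose that $\mathcal M$ does not halt. Consider an entangled strategy with state $\psi$ and projective measurements $A_{x,a},B_{y,b}$ that loses with probability at most $\theta$ on each $(x,y)$. With $A^x_{y,b}=\sum_{a:f_{xy}(a)=b}A_{x,a}$ we have
$$\sum_b\|(A^x_{y,b}-B_{y,b})\psi\|_2^2\le2\theta .$$
For each $y$ fix a tested pair $x(y)$ containing it. In the original game, let the players use $A^{x(y)}_{y,b}$ and $B_{y',b'}$. For $x=(y,y')$, consider the three families of vectors indexed by $(b,b')$:
$$A^{x(y)}_{y,b}B_{y',b'}\psi,\qquad A^{x}_{y,b}B_{y',b'}\psi,\qquad A^{x}_{y,b}A^x_{y',b'}\psi .$$
Their successive Euclidean distances are at most $2\sqrt{2\theta}$ and $\sqrt{2\theta}$. The last family vanishes on rejected pairs. Hence $18\theta\ge1/q_0$, and the oracularized game has entangled value at most $1-1/(36q_0^3)$.

Repeat this game $O(\log\ell)$ times to bring its value below $1/\ell$. Tensor products of perfect solutions are perfect, and the bounds on $q$ and $|J|+|K|$ follow. Finally, $\operatorname{val}_m$ is at most the entangled value. Indeed, for $\sigma=\sum_a\rho_{x,a}$, one can use the state $\mathbf{vec}(\sigma^{1/2})$ and complete $\sigma^{-1/2}\rho_{x,a}\sigma^{-1/2}$ and $B_{y,b}$ to measurements. □

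### Proof of Proposition 2

Call $\beta\in W$ a *box* if $\beta\ge0$ and $\beta_\emptyset=1$. As long as some $j$ admits no box with $\beta_j=1$, delete $j$. This test is a linear program. If a question loses all its answers, return the empty list.

If $(P_j)$ is a perfect solution and $P_j\ne0$, then $(\operatorname{tr}(P_jP_{j'})/\operatorname{tr}P_j)_{j'}$ is such a box, and it vanishes where $P_{j'}=0$. So only indices with $P_j=0$ are deleted, and the solution survives. We now describe three models.

*First model.* From a perfect solution of size $D$, take $T_j=P_j/D$, $F_j=P_j/\sqrt q$, $O_{(y,b)}=\sqrt{\pi(y)}P_{y,b}$, and all other $O_i=0$. The data $(\mu^\star,\nu^\star)$ have score $1$, and $\operatorname{tr}(F_jT_j)=\mu^\star_j/\sqrt q$.

*Second model.* Compute rational boxes $\beta^j$ with $\beta^j_j=1$. The matrix $\Gamma_{jj'}=\beta^j_{j'}/|\mathcal X|$ is stochastic. If $w^0$ is the uniform row vector, then
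$$w=\sum_{r\ge0}2^{-r-1}w^0\Gamma^r=w^0(2I-\Gamma)^{-1}$$
is a positive rational probability vector with $w\Gamma\le2w$. Take $T_j=\operatorname{Diag}(w_{j'}\beta^{j'}_j)_{j'}$, $F_j=\mathbf e_j\mathbf e_j^\top$ and $O_i=0$. The data are $(\mu^\circ,0)$ with $w_j\le\mu^\circ_j\le2qw_j$. Thus $\operatorname{tr}(F_jT_j)=w_j\ge\mu_j^\circ/(2q)$.

*Third model.* Let $\Omega$ be the set of $(\mu,\nu)\in W^{1+k}$ with $\mu_\emptyset=1$ and $k|\nu^i_j|<\mu_j<2\mu^\circ_j$ for all $i,j$. Each point of $\Omega$ is the data of the model
$$T_j=\bigoplus_{i\le k}\frac1{2k}\operatorname{Diag}(\mu_j+k\nu^i_j,\ \mu_j-k\nu^i_j),\qquad F_j=0,$$
where $O_i$ is $\operatorname{Diag}(1,-1)$ on block $i$ and zero elsewhere. Its score is at least $-|\mathcal Y|/k\ge-1$.

Take the direct sum of the three models, multiplying their matrices $T_j$ by $3/4$, $1/8$ and $1/8$. As the third model varies, the data $(\mu,\nu)$ fill a translate of $\Omega/8$. They have $\mu>0$ and score at least $5/8$, and
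$$\operatorname{tr}(F_jT_j)\ge\frac1{6q}\Big(\frac34\mu_j^\star+\frac38\mu_j^\circ\Big)\ge\eta\mu_j .$$
By Cauchy–Schwarz, $\|z_j\|_2^2\le\operatorname{tr}(T_j\sum_iO_i^2)/\mu_j\le1$. In particular all coordinates of the data lie in $[-1,1]$.

The set $\Omega$ is a relatively open rational polytope in the affine space $\{\mu_\emptyset=1\}\subset W^{1+k}$. It contains $(\mu^\circ,0)$ and is computed without the perfect solution. So the translate contains a relative ball of computable radius. Since $k\ge\dim W$, rational tuples spanning $W$ are dense in this affine space. Compute a finite set of them that meets every relative ball of that radius whose center has coordinates in $[-1,1]$. Return those that are dictionaries. If a perfect solution exists, one of them lies in the translate and is realizable. □

### Proof of Proposition 3

*The lifting.* Put $\rho_j=T_j/\mu_j$, and scale each $F_j$ down so that $\operatorname{tr}(F_j\rho_j)=\eta$. If $\sum_j\lambda_j\mu_j(1,z_j)=0$, then $\lambda\perp W$, because the dictionary spans $W$. Each matrix entry of $(T_j)_j$ belongs to $W$, so $\sum_j\lambda_jT_j=0$. Hence there is a linear map $\rho$ on the span of the $(1,z_j)$ with $\rho(1,z_j)=\rho_j$. It satisfies
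$$\operatorname{tr}\rho(w_0,w)=w_0,\qquad\operatorname{tr}(O_i\rho(w_0,w))=w_i .\tag{1}$$

To extend $\rho$ to $\mathbb R^{1+k}$, choose a complement of the span inside $\{w_0=0\}$. Send $(0,w)$ in this complement to $k$ new diagonal blocks $\frac12w_i\operatorname{Diag}(1,-1)$. Extend $O_i$ by $\operatorname{Diag}(1,-1)$ on its own new block, and everything else by zero. Then (1) holds everywhere, and still $\sum_iO_i^2\preceq I$.

Let $\xi_j$ be the diagonal matrix of the $j$-th coordinate function on $\{\pm1\}^J$. For $H=(w_0,t^{-1/2}w,t^{-1/2}\eta h)\in\mathbb R^p$ define
$$\Lambda_1(H)=2^{-|J|}\Big(\rho(w_0,w)\otimes I+\sum_jh_j\,\rho_j\otimes\xi_j\Big).$$
The matrix $\Lambda_1(X_{j,\varepsilon})=2^{-|J|}\rho_j\otimes(I+\varepsilon\xi_j)$ is PSD with trace one. The coordinates of $H$ are the inner products of $\Lambda_1(H)$ with $I$, $t^{-1/2}O_i\otimes I$ and $t^{-1/2}F_j\otimes\xi_j$. The squares of these matrices sum to at most $(1+2/t)I$.

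Let $\Lambda=\Lambda_1^{\otimes t}$ and $N=\|\Lambda(\cdot)\|_*$. Taking tensor products gives symmetric $M_1,\dots,M_d$ with
$$H_i=\operatorname{tr}(M_i\Lambda(H))\quad(H\in\mathbb R^d),\qquad\sum_iM_i^2\preceq e^2I .\tag{2}$$
In particular $N$ is a norm.

*The dual norm of the noise.* We use two classical inequalities. The noncommutative Khintchine inequality (Lust-Piquard & Pisier, 1991) gives, for symmetric $M_i$ and arbitrary $A_i$,
$$\sum_i\operatorname{tr}(M_iA_i)\le C\Big\|\sum_iM_i^2\Big\|_{op}^{1/2}\ \mathbb E\Big\|\sum_iG_iA_i\Big\|_* .$$
The $K$-convexity bound (Pisier, 1989, Chapter 2) states that, for any norm $N$ on $\mathbb R^d$, $d\ge2$, and any square-integrable $Z=Z(G)\in\mathbb R^d$,
$$\mathbb E\,N\Big(\sum_iG_i\,\mathbb E[G_iZ]\Big)\le C\log d\ \big(\mathbb EN(Z)^2\big)^{1/2}.$$
Let $N^*$ be the dual norm. Choose $Z$ measurably with $N(Z)=N^*(G)$ and $\langle G,Z\rangle=N^*(G)^2$. By (2) and the two inequalities,
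$$\mathbb EN^*(G)^2=\sum_i\operatorname{tr}\big(M_i\Lambda(\mathbb E[G_iZ])\big)\le C\log d\ \big(\mathbb EN^*(G)^2\big)^{1/2}.$$
Therefore
$$\mathbb EN^*(G)^2\le C(\log d)^2.\tag{3}$$

*The descent cone.* Fix $X\in\mathcal S_t$ and $H$ with $N(X+H)\le N(X)=1$. Let $X_{j,\varepsilon}$ be the $l$-th factor of $X$. We use two operators that act on factor $l$ only:

- on the lifted side, the projection $\Pi_l$ given by $I\otimes(I-\varepsilon\xi_j)/2$;
- on $\mathbb R^d$, the map $\mathcal P_l$ given by $(w_0,t^{-1/2}w,t^{-1/2}\eta h)\mapsto\varepsilon h_jX_{j,\varepsilon}$.

The projection $\Pi_l$ commutes with every matrix in the range of $\Lambda$. It annihilates $\Lambda(X)$ and $\Lambda(\mathcal P_lH)$. The matrix $\Lambda(H-\mathcal P_lH)$ does not involve $\xi_j$ in factor $l$, so $\Pi_l$ retains exactly half of its trace norm. Hence
$$\begin{aligned}1\ge N(X+H)&=\|\Pi_l\Lambda(H)\|_*+\|(I-\Pi_l)\Lambda(X+H)\|_*\\&\ge\tfrac12N(H-\mathcal P_lH)+1+\operatorname{tr}\big((I-\Pi_l)\Lambda(H)\big).\end{aligned}$$
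The last functional is $(w_0+\varepsilon h_j)/2$ on factor $l$ and $w_0$ on the others. Its Euclidean norm is at most $\sqrt t/\eta$, so
$$N(H-\mathcal P_lH)\le2\sqrt t\,\|H\|_2/\eta .\tag{4}$$

Each $\mathcal P_l$ is a contraction for $N$. Indeed, on the lifted side it multiplies factor $l$ by $I\otimes\varepsilon\xi_j$, takes the partial trace over that factor, and inserts $\Lambda_1(X_{j,\varepsilon})$. None of these steps increases the trace norm.

We have $\mathcal P_1\cdots\mathcal P_tH=\lambda X$ for a scalar $\lambda$, and
$$H-\lambda X=\sum_{l\le t}\mathcal P_1\cdots\mathcal P_{l-1}(H-\mathcal P_lH).$$
Thus (4) gives $N(H-\lambda X)\le2t^{3/2}\|H\|_2/\eta$. Since $\operatorname{tr}\Lambda(H)$ is a coordinate of $H$, taking traces gives $|\lambda|\le\|H\|_2+N(H-\lambda X)$. It follows that
$$N(H)\le5t^{3/2}\|H\|_2/\eta$$
on all of $\mathcal D(N,X)$. The result follows from $\langle G,H\rangle\le N^*(G)N(H)$ and (3). □

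### Proof of Proposition 4

For PSD $\sigma$ and symmetric $A,A'$ with ranges inside that of $\sigma$, set
$$\langle A,A'\rangle_\sigma=\operatorname{tr}(\sigma^{-1/2}A\sigma^{-1/2}A'),\qquad\|A\|_\sigma=\|\sigma^{-1/4}A\sigma^{-1/4}\|_F .$$
This weighted norm is familiar from the pretty good measurement (Hausladen & Wootters, 1994) and from the operator Hilbert space (Pisier, 1996). It satisfies
$$\|A\|_*^2\le\operatorname{tr}\sigma\cdot\|A\|_\sigma^2,\tag{5}$$
$$\|A\|_\sigma\le\|R\|_\sigma\quad\text{if }\pm A\preceq R,\tag{6}$$
$$|\langle A,A'\rangle_\sigma|\le\lambda\|A\|_*\quad\text{if }\pm A'\preceq\lambda\sigma .\tag{7}$$
Here (5) and (7) are Hölder's inequality, and (6) follows from $\langle R-A,R+A\rangle_\sigma\ge0$.

Put $\gamma=1/(16s^2t)$ and $\kappa^2=1+2s\gamma=1+1/(8st)$. The hypothesis on $t$ says that $\gamma\le s^3/(12q)^4$. In the two lemmas below, $T$ is a consistent family of symmetric matrices of size at most $2m$, and
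$$\mathcal E_\sigma(T)=\|T_\emptyset\|_\sigma^2+\gamma\sum_{y,b}\pi(y)\|T_{y,b}\|_\sigma^2 .$$

**Lemma 1** *If $\sigma=\sum_{x,a}\pi(x)|T_{x,a}|$, then $\mathcal E_\sigma(T)\le\kappa^2\operatorname{tr}\sigma$.*

**Lemma 2** *Let each $\sigma_j$ be PSD with range containing that of $T_j$, and let $\sigma=\sum_{x,a}\pi(x)\sigma_{x,a}$. Then*
$$\mathcal E_\sigma(T)\le\kappa^2\sum_{x,a}\pi(x)\|T_{x,a}\|^2_{\sigma_{x,a}} .$$

We prove the lemmas afterwards. Encoding a projection game in linear relations, and amplifying a gap by tensor powers, are known devices in hardness proofs for operator norms; see Briët et al. (2017) and Bhattiprolu (2026).

*A Gaussian vector with small penalty.* Draw $j=(x,a)$ with probability $\pi(x)\mu_j$. Draw $X\in\mathcal S_t$ using $t$ independent such indices and independent uniform signs. Every signal has $\|X\|_2\le(1+2/t)^{t/2}\le e$.

Let $v_j=(1,t^{-1/2}z_j,0)$. The family $Y_j=\mu_jv_j$ is consistent. Let $u$ be the $p\times p$ matrix with first column $Y_\emptyset$, with column $\sqrt{\gamma\pi(y)}\,Y_{y,b}$ at the coordinate labelled $(y,b)$, and with all other columns zero. Then
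$$\operatorname{tr}u=1+\sqrt{\gamma/t}\ \operatorname{score}(\nu)\ge\kappa^2 .$$
Set $U=u^{\otimes t}G$, with $G$ independent of $X$, so that $\mathbb E\langle G,U\rangle\ge\kappa^{2t}$. We claim that every $N\in\mathcal L_m$ satisfies
$$\big(\mathbb EN(U)^2\big)^{1/2}\le\kappa^t\,\mathbb EN(X).\tag{8}$$

By the triangle inequality in $L_2$, it suffices to treat a single lifting $\Lambda$. Replacing it by $\frac12\left(\begin{smallmatrix}0&\Lambda\\\Lambda^\top&0\end{smallmatrix}\right)$, we may assume that it takes symmetric values of size $2m$. For any such linear map $\Lambda'$ on $\mathbb R^p$, apply Lemma 2 to $T_j=\mu_j\Lambda'(v_j)$ with weights $\mu_j\sigma_j$. Writing $u_i$ for the columns of $u$, we get
$$\sum_i\|\Lambda'(u_i)\|^2_{\mathbb E\sigma_j}\le\kappa^2\,\mathbb E\|\Lambda'(v_j)\|^2_{\sigma_j}.\tag{9}$$

Let $V=v_{j_1}\otimes\cdots\otimes v_{j_t}$, and let $\sigma^{(l)}$ be the average of $|\Lambda(V)|$ over $j_1,\dots,j_l$. Define
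$$Q_l=\mathbb E\sum_{i_1,\dots,i_l}\big\|\Lambda(u_{i_1}\otimes\cdots\otimes u_{i_l}\otimes v_{j_{l+1}}\otimes\cdots\otimes v_{j_t})\big\|^2_{\sigma^{(l)}} .$$
The range conditions hold because each $u_i$ is a linear combination of the $v_j$. Applying (9) to factor $l$ gives $Q_l\le\kappa^2Q_{l-1}$. Moreover,
$$Q_0=\mathbb EN(V)=\operatorname{tr}\sigma^{(t)},\qquad Q_t=\mathbb E\|\Lambda(U)\|^2_{\sigma^{(t)}} .$$
By (5), $\mathbb EN(U)^2\le\kappa^{2t}(\mathbb EN(V))^2$. Since $V$ is the average of $X$ over the signs, $\mathbb EN(V)\le\mathbb EN(X)$. This proves (8).

Applying (8) to $|\langle g,\cdot\rangle|$, squaring, and averaging over a standard Gaussian $g$ also gives
$$\big(\mathbb E\|U\|_2^2\big)^{1/2}\le e\kappa^t .\tag{10}$$

*A descent direction.* Let $\delta=\max_{X\in\mathcal S_t}\delta(N,X)$ and $\bar N=\mathbb EN(X)$. Let $\Theta$ be the supremum in the definition of $\delta(N,X)$, so that $\mathbb E[\Theta^2\mid X]\le\delta$.

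The vector $H=N(X)U-N(U)X$ belongs to $\mathcal D(N,X)$, since for small $\theta>0$
$$N(X+\theta H)\le(1-\theta N(U))N(X)+\theta N(X)N(U)=N(X).$$
Thus $\langle G,H\rangle\le\Theta\|H\|_2$, which gives
$$N(X)\langle G,U\rangle\le N(U)|\langle G,X\rangle|+\Theta\big(N(X)\|U\|_2+eN(U)\big).$$
Take expectations over $G$, using Cauchy–Schwarz, (8) and (10), and then over $X$:
$$\bar N\kappa^{2t}\le e\bar N\kappa^t(1+2\sqrt\delta).$$
If $\bar N>0$, we obtain $1+2\sqrt\delta\ge\kappa^t/e$. If $\bar N=0$, then $N$ vanishes on the span of $\mathcal S_t$. In that case $U$ itself is a descent direction, and (10) gives $\sqrt\delta\ge\kappa^t/e$. In both cases
$$2+8\delta\ge e^{-2}\Big(1+\frac1{8st}\Big)^t\ge e^{-2}\,2^{1/(8s)},$$
because $1+x\ge2^x$ on $[0,1]$. Since $8e^2<60$, the proposition follows. □

### Proof of Lemma 1

The idea is that near equality in the triangle inequality for the trace norm produces a measurement, as in Regev & Vidick (2019).

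By scaling and restricting to the range of $\sigma$, assume that $\operatorname{tr}\sigma=1$ and $\sigma$ is invertible. Write $\mathbb E_x$ for the average under $\pi(x)$, and put
$$\sigma_x=\sum_a|T_{x,a}|,\qquad\Delta_x=\operatorname{tr}\sigma_x-\|T_\emptyset\|_*\ge0,\qquad\Delta=\mathbb E_x\Delta_x=1-\|T_\emptyset\|_* .$$
We have $\pm T_\emptyset\preceq\sigma_x$ for all $x$, hence $\pm T_\emptyset\preceq\sigma$. By (7),
$$\|T_\emptyset\|_\sigma^2\le1-\Delta .\tag{11}$$

*The $\sigma_x$ are close to $\sigma$.* Let $\Pi_+$ be the spectral projection of $T_\emptyset$ on $[0,\infty)$, and $\Pi_-=I-\Pi_+$. The diagonal blocks of $\sigma_x-|T_\emptyset|$ are $\Pi_\pm(\sigma_x\mp T_\emptyset)\Pi_\pm$. They are PSD with total trace $\Delta_x$. The off-diagonal block is $\Pi_+(\sigma_x-T_\emptyset)\Pi_-$. Since $0\preceq\sigma_x-T_\emptyset\preceq2\sigma_x$, Cauchy–Schwarz bounds its trace norm by $(2\Delta_x\operatorname{tr}\sigma_x)^{1/2}$. Hence
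$$\mathbb E_x\big\|\sigma_x-|T_\emptyset|\big\|_*\le\Delta+2\sqrt{2\Delta}\le4\sqrt\Delta,$$
and so $\mathbb E_x\|\sigma_x-\sigma\|_*\le8\sqrt\Delta$. The inequality $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$ for PSD matrices (Powers & Størmer, 1970) now gives
$$\mathbb E_x\|\sigma_x^{1/2}-\sigma^{1/2}\|_F^2\le8\sqrt\Delta .$$

*A strategy.* Let $A_{x,a}=\sigma_x^{-1/2}|T_{x,a}|\sigma_x^{-1/2}$, and add the projection on $\ker\sigma_x$ to one of these matrices. They are PSD, they sum over $a$ to $I$, and $|T_{x,a}|=\sigma_x^{1/2}A_{x,a}\sigma_x^{1/2}$. Put $\rho_{x,a}=\sigma^{1/2}A_{x,a}\sigma^{1/2}$.

Cauchy–Schwarz gives $\sum_a\|YA_{x,a}Z\|_*\le\|Y\|_F\|Z\|_F$ for all $Y,Z$. Changing the two outer factors one at a time,
$$\mathbb E_x\sum_a\big\|\rho_{x,a}-|T_{x,a}|\big\|_*\le\mathbb E_x\Big[\|\sigma^{1/2}-\sigma_x^{1/2}\|_F\big(1+\sqrt{\operatorname{tr}\sigma_x}\big)\Big]\le6\Delta^{1/4}.\tag{12}$$

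Define
$$R_{y,b}=\sum_x\pi(x\mid y)\sum_{a:\,f_{xy}(a)=b}|T_{x,a}|,$$
and define $R'_{y,b}$ in the same way from the $\rho_{x,a}$. Then $\sum_bR'_{y,b}=\sigma$. So the $\rho_{x,a}$ and $B_{y,b}=\sigma^{-1/2}R'_{y,b}\sigma^{-1/2}$ are feasible in the definition of $\operatorname{val}_{2m}$, after padding with zeros. Their value is
$$\sum_{y,b}\pi(y)\|R'_{y,b}\|_\sigma^2\le s .$$

*Conclusion.* We have $\pm T_{y,b}\preceq R_{y,b}\preceq q\sigma$ and $0\preceq R'_{y,b}\preceq\sigma$. By (6) and (7),
$$\|T_{y,b}\|_\sigma^2\le\|R_{y,b}\|_\sigma^2\le\|R'_{y,b}\|_\sigma^2+2q\|R_{y,b}-R'_{y,b}\|_* .$$
Summing, and using (11) and (12),
$$\mathcal E_\sigma(T)\le1-\Delta+\gamma s+12q\gamma\Delta^{1/4}\le1+\gamma s+(12q\gamma)^{4/3}\le1+2\gamma s .$$
The middle step uses $\alpha\Delta^{1/4}\le\Delta+\alpha^{4/3}$ for $\alpha\ge0$, and the last uses $\gamma\le s^3/(12q)^4$. □

### Proof of Lemma 2

List the matrices $T_\emptyset$ and $\sqrt{\gamma\pi(y)}\,T_{y,b}$ as $(A_i)$. Put
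$$Z_i=\sigma^{-1/4}A_i\sigma^{-1/4},\qquad S=\Big(\sum_iZ_i^2\Big)^{1/4},\qquad\mathcal E=\mathcal E_\sigma(T)=\operatorname{tr}S^4 .$$
We may assume $\mathcal E>0$. We will apply Lemma 1 to the consistent family
$$T'_j=S\sigma^{-1/4}T_j\sigma^{-1/4}S,\qquad\text{with}\quad\sigma'=\sum_{x,a}\pi(x)|T'_{x,a}| .$$

*Lower bound on $\operatorname{tr}\sigma'$.* Work on the range of $S$, which contains those of the $Z_i$ and of $\sigma'$. Let $W_i=S^{-1}Z_iS^{-1}$ and $\Psi(Y)=\sum_iW_iYW_i$. On symmetric matrices, $\Psi$ preserves the PSD order and fixes the positive definite matrix $S^2$, so its powers are bounded. It is also self-adjoint for the Frobenius inner product. Its eigenvalues therefore lie in $[-1,1]$, and
$$\sum_i\|\sigma'^{1/4}W_i\sigma'^{1/4}\|_F^2=\operatorname{tr}\big(\sigma'^{1/2}\Psi(\sigma'^{1/2})\big)\le\operatorname{tr}\sigma' .$$
The list associated with $T'$ is $(SZ_iS)$. By Cauchy–Schwarz and Lemma 1,
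$$\mathcal E=\sum_i\operatorname{tr}(SZ_iS\,W_i)\le\big(\mathcal E_{\sigma'}(T')\operatorname{tr}\sigma'\big)^{1/2}\le\kappa\operatorname{tr}\sigma' .\tag{13}$$

*Upper bound on $\operatorname{tr}\sigma'$.* Let $D_j=S\sigma^{-1/4}\sigma_j^{1/4}$. Hölder's inequality gives
$$\|T'_j\|_*\le\|D_j\|_4^2\,\|T_j\|_{\sigma_j}.$$
With $M=\sigma^{-1/4}S^2\sigma^{-1/4}$ we have $\|D_j\|_4^4=\phi(\sigma_j)$, where $\phi(\tau)=\operatorname{tr}(M\tau^{1/2}M\tau^{1/2})$. The function $\phi$ is concave on PSD matrices (Wigner & Yanase, 1963) and homogeneous of degree one. It is therefore superadditive, and
$$\sum_{x,a}\pi(x)\|D_{x,a}\|_4^4\le\phi(\sigma)=\operatorname{tr}S^4=\mathcal E .$$
By Cauchy–Schwarz,
$$(\operatorname{tr}\sigma')^2\le\mathcal E\sum_{x,a}\pi(x)\|T_{x,a}\|^2_{\sigma_{x,a}} .$$
Squaring (13), inserting this bound and dividing by $\mathcal E$ proves the lemma. □
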